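\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Compressed Sensing with Imperfect Sign Information:\\ How Many Measurements Can Maximizing Correlation Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whatever the sensing matrix, $\ell_1$ minimization needs order $s\log(n/s)$ measurements to recover all $s$-sparse signals in $\R^n$. We determine how far this barrier falls when one also maximizes the correlation with a prior that predicts all but $k$ signs of the signal and does not reveal its support. If the matrix may depend on the prior, the answer is $s+s\log(2n/s)/\log(2s/k)$, up to a power of $\log\log(4s/k)$, and recovery is stable. For a small enough constant fraction of wrong signs, $(2+\varepsilon)s$ measurements suffice, and the constant $2$ is optimal. If the matrix is chosen without the prior, the barrier persists even when every sign is correct. A single formula covers all intermediate amounts of knowledge at the sensor.
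\end{abstract}

\section{Introduction}
In compressed sensing (CS), a sparse signal $x^\star\in\R^n$ is estimated from
\begin{equation}
y=Ax^\star+\xi,\qquad \norm{\xi}_2\le\delta,
\end{equation}
where $A\in\R^{m\times n}$. The usual estimator minimizes $\norm{x}_1$ over the signals compatible with $y$. It recovers all $s$-sparse signals from $O(s\log(2n/s))$ measurements \cite{donoho,crt}, and for $s\ge2$ no matrix improves this order \cite{ln,fpru}.

Often a related signal $\phi$, such as an earlier video frame, is available. It has been used to modify or weight the $\ell_1$ norm \cite{vl,kxah,flinth} and to penalize the distance to $\phi$ \cite{mota}. Zhang, Cui and Liu \cite{zcl,zcl2} proposed to reward correlation instead:
\begin{equation}\label{eq:mc}
\min_x\ \norm{x}_1-\lambda\ip{\phi}{x}\quad\text{s.t.}\quad\norm{y-Ax}_2\le\delta .
\end{equation}
For a fixed signal and a sub-Gaussian matrix, they showed that a good prior lowers the bound on the number of measurements. This leaves open how large the saving can be, and whether the logarithmic barrier can be broken.

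A prior that reveals the support removes the logarithm for a simple reason. The distinctive feature of \eqref{eq:mc} is that it also uses \emph{signs}. We therefore take $\phi\in\{\pm1\}^n$ and ask for uniform recovery of
\[
\Sigma_\phi(s,k)=\bigl\{x:\ \norm{x}_0\le s,\ \ \#\{i:\phi_ix_i<0\}\le k\bigr\}.
\]
Two cases are classical. For $k=s$ the prior says nothing. For $k=0$ the problem is nonnegative recovery, where cyclic polytopes need only $2s+1$ measurements \cite{dt}; the robustness of such matrices is studied in \cite{zj}. We know of no earlier result that beats the order $s\log(n/s)$ while tolerating a constant fraction of wrong signs.

Say that $A$ \emph{serves} $\phi$ if, for some $\lambda\in[0,1]$ and for $\delta=0$, every $x^\star\in\Sigma_\phi(s,k)$ is the unique solution of \eqref{eq:mc}. We let the sensor learn $n-u$ arbitrary bits about $\phi$ before choosing its matrix. Thus $m^*(n,s,k,u)$ denotes the least $m$ for which some list of at most $2^{n-u}$ matrices of size $m\times n$ contains one serving each $\phi$. The sensor knows the prior when $u=0$ and is blind to it when $u=n$. With logarithms to base $2$, put
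\begin{equation}\label{eq:par}
L=\log\frac{2n}{s},\qquad \ell=\log\frac{2s}{k},\qquad \tau=\min\{L,\ell\},\qquad U=\log\max\Bigl\{1,\frac{u}{sL}\Bigr\}.
\end{equation}
In this paper we prove that, for $2\le s\le n$ and $1\le k\le s$,
\begin{equation}\label{eq:law}
c\,s\Bigl(\frac L\tau+U\Bigr)\ \le\ m^*(n,s,k,u)\ \le\ C\,s\Bigl(\frac L\tau\log^8(2\tau)+U\Bigr).
\end{equation}
So a sign error rate $p=k/s$ divides the classical bound by about $\log(1/p)$, until order $s$ is reached, provided that the sensor knows nearly all of the prior. The two sides of \eqref{eq:law} differ by a power of a double logarithm, and we do not close this gap. We also show that $m^*/s\to2$ as $p\to0$, when $u=0$ and $s/n<1/2$ is fixed.

\section{Performance guarantees}
We first collect notation and standard tools. We then prove a recovery guarantee, construct matrices to which it applies, and establish the lower bounds.

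\subsection{Preliminaries}
The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. The positive and negative parts of $h$ are $h_+$ and $h_-$, so that $h=h_+-h_-$. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. A matrix $\Psi$ is a \emph{contraction} if $\norm{\Psi h}_1\le\norm{h}_1$ for all $h$. Let
\[
\nu_s(h)=\min_{|S|\le s}\norm{(h_{S^c})_-}_1,
\]
which is the $\ell_1$ distance from $h$ to the vectors with at most $s$ negative entries. A matrix is \emph{normalized} if its columns have Euclidean norm at most $1$. We call a normalized matrix $A$ with $m$ rows \emph{$(s,R)$-neighborly} if
\begin{equation}\label{eq:nb}
\norm{h}_1\le R\bigl(\nu_s(h)+\sqrt m\,\norm{Ah}_2\bigr)\qquad\text{for all }h.
\end{equation}
Deleting columns preserves this property. We repeatedly use that an $N$-element set has at most $(eN/a)^a$ subsets of size at most $a$, for $0<a\le N$.

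\begin{proposition}[Standard facts]\label{prop}\leavevmode
\begin{enumerate}
\item[(a)] \cite[Thms.~6.13, 9.2]{fr} For $1\le t\le n$ there is a normalized matrix $A$ with $O(t\log(2n/t))$ rows such that $\norm{h_T}_2\le\norm{h}_1/\sqrt t+C\norm{Ah}_2$ for all $h\in\R^n$ and $|T|\le t$.
\item[(b)] \cite[Prop.~A.3]{hmt}, \cite[Thm.~9.26]{fr} If $G$ is a $p\times a$ standard Gaussian matrix, $p\ge a\ge2$ and $q=p-a+1$, then $\Pr\{\sigma_{\min}(G)\le\eta\}\le(e\sqrt p\,\eta/q)^q$. For all $p,a\ge1$ and $x>0$, $\Pr\{\sigma_{\max}(G)>\sqrt p+\sqrt a+x\}\le e^{-x^2/2}$.
\item[(c)] \cite{bgiks}, \cite[Thm.~13.11]{fr} Let $dW$ be the adjacency matrix of a left $d$-regular bipartite graph in which every set of $j\le2s$ left vertices has at least $7dj/8$ neighbors. Then $\norm{h_S}_1\le\frac12\norm{h_{S^c}}_1+2\norm{Wh}_1$ for all $h$ and $|S|\le s$.
\item[(d)] \cite{fpru}, \cite[Lem.~10.12]{fr} For $1\le t<n$ there are at least $(n/4t)^{t/2}$ subsets of $\{1,\dots,n\}$ of size $t$ whose pairwise intersections have size less than $t/2$.
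\item[(e)] (Sauer--Shelah lemma \cite{sauer}) A family in $\{\pm1\}^n$ \emph{shatters} $J$ if it realizes every sign pattern on $J$. If it shatters no set with more than $n'\ge1$ elements, where $n'\le n$, then it has at most $(en/n')^{n'}$ members.
\end{enumerate}
\end{proposition}

\subsection{Main results}
The first theorem converts a bound on $R$ into tolerance of wrong signs.

\begin{theorem}\label{thm:rec}
Let $1\le k\le s\le n$ and $R\ge1$, and suppose that an $(s,R)$-neighborly $m_0\times n$ matrix exists. For every $\phi\in\{\pm1\}^n$ there is a normalized matrix $A$ with
\[
m\le m_0+CR^2k\log(2n/k)
\]
rows such that, for all $\lambda\in[0,1]$ and all $x^\star\in\R^n$, every solution $\hat x$ of \eqref{eq:mc} satisfies
\begin{equation}\label{eq:err}
\norm{\hat x-x^\star}_1\le CR\Bigl(\min_{x\in\Sigma_\phi(s,k)}\norm{x^\star-x}_1+\sqrt m\,\delta\Bigr).
\end{equation}
\end{theorem}

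\begin{IEEEproof}
After changing signs of coordinates, $\phi=\mathbf 1$, and the objective is $2\norm{x_-}_1+(1-\lambda)\ip{\mathbf1}{x}$. Let $A_1$ be the neighborly matrix. Take $A_2$ from Proposition \ref{prop}(a) with $t=\lceil4R^2k\rceil$, or take the identity if $t>n$. In both cases $A_2$ has at least $k$ rows, and
\begin{equation}\label{eq:K}
\norm{h_K}_1\le\frac{\norm{h}_1}{2R}+C\sqrt k\,\norm{A_2h}_2\qquad(|K|\le k).
\end{equation}
Stack $A_1$, $A_2$ and the row $\mathbf 1^T$, and divide by $\sqrt3$ to obtain $A$.

Fix $x\in\Sigma_{\mathbf1}(s,k)$, with support $S$ and with its negative entries on $K$. Put $\eta=\norm{x^\star-x}_1$. Let $\hat x$ be any feasible point whose objective is at most that of $x^\star$, and let $h=\hat x-x^\star$. Then $\norm{Ah}_2\le2\delta$, and
\[
\norm{x_-}_1-\norm{h_K}_1+\norm{(h_{S^c})_-}_1\le\norm{(x+h)_-}_1\le\norm{x_-}_1+2\eta+\tfrac12|\ip{\mathbf1}{h}|.
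\]
Hence $\nu_s(h)\le\norm{h_K}_1+2\eta+C\delta$. Inserting this and \eqref{eq:K} in \eqref{eq:nb} gives $\norm{h}_1\le\frac12\norm{h}_1+CR(\eta+\sqrt m\,\delta)$. This proves \eqref{eq:err}. It also shows that the relevant sublevel set is compact, so a solution exists.
\end{IEEEproof}

\begin{remark}
A real-valued prior $\phi$ can be used in the same way. Let $\sigma\in\{\pm1\}^n$ be its sign pattern, build $A$ for $\sigma$, and replace the last row by $(\sigma-\lambda\phi)^T$. For $\delta=0$ the same proof shows that \eqref{eq:mc} recovers all of $\Sigma_\sigma(s,k)$.
\end{remark}

To apply Theorem \ref{thm:rec} with $k$ proportional to $s$, we need few rows and an $R$ that does not grow with $s$ at fixed $n/s$. We will first map $h$ to a long list of features, most of whose mass lies on a short \emph{head}. The next lemma compresses such a list. Its union bound over admissible heads follows model-based CS \cite{bcdh}, and its treatment of the remaining \emph{tail} follows \cite{crt}.

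\begin{lemma}\label{lem:comp}
Let $\Psi_1,\dots,\Psi_q$ be matrices whose stack is a contraction, and let $1\le\Lambda\le g\le a$ be integers. Suppose that $\Psi_b$ has at most $a2^\Lambda$ rows. Let $\mathcal J_b$ be a family of at most $e^{H_ba}$ sets, each of at most $a$ rows of $\Psi_b$, and put $\kappa_b=\sqrt\Lambda\,e^{(H_b+7)a/g}$. Assume that every $h$ with at most $s$ negative entries admits sets $J_b\in\mathcal J_b$ for which $X=\sum_b\norm{(\Psi_bh)_{J_b}}_1$ satisfies
\begin{equation}\label{eq:head}
\norm{h}_1\le R_0X,\qquad\sum_b\kappa_b\norm{(\Psi_bh)_{J_b^c}}_1\le X/2 .
\end{equation}
Then there is an $(s,5R_0\max_b\kappa_b)$-neighborly matrix with $q(a+2g)$ rows.
\end{lemma}

\begin{IEEEproof}
Fix $b$, and pad $\Psi_b$ with zero rows so that it has $a2^\Lambda$ rows. Let $G$ be a standard Gaussian matrix of size $(a+2g)\times a2^\Lambda$, and put $t=\lfloor g/\Lambda\rfloor\ge g/(2\Lambda)$. There are at most $(e\Lambda2^\Lambda)^{a/\Lambda}\le e^{2a}$ sets $T$ of $t$ columns. By Proposition \ref{prop}(b), all the submatrices $G_T$ have norm at most $6\sqrt a$, except with probability $e^{-2.5a}$.

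Enlarge each set $J\cup T$, with $J\in\mathcal J_b$, to $a+g$ columns, and put $\eta=\frac{g}{5a}e^{-(H_b+3)a/g}$. The corresponding submatrix has $\sigma_{\min}\le\eta\sqrt a$ with probability at most $(5a\eta/g)^g=e^{-(H_b+3)a}$. Since $e^{-2.5a}+e^{-a}<1$, some $G$ avoids all these events. Set $G_b=G/(6\sqrt a)$.

Given $z$ and $J\in\mathcal J_b$, divide $J^c$ into blocks $T_0,T_1,\dots$ of size $t$ in order of decreasing magnitude. Then $\sum_{j\ge1}\norm{z_{T_j}}_2\le\norm{z_{J^c}}_1/\sqrt t$, so
\[
\norm{z_J}_1\le\sqrt a\,\norm{z_{J\cup T_0}}_2\le\frac{6\sqrt a}{\eta}\Bigl(\norm{G_bz}_2+\frac{\norm{z_{J^c}}_1}{\sqrt t}\Bigr)\le\kappa_b\bigl(\sqrt a\,\norm{G_bz}_2+\norm{z_{J^c}}_1\bigr).
\]
The last step uses $30\sqrt2\,x^{3/2}\le e^{4x}$ for $x=a/g\ge1$.

Let $A$ be the stack of the matrices $G_b\Psi_b$. It is normalized and has $m=q(a+2g)$ rows. Write any $h$ as $h'+h''$, where $h'$ has at most $s$ negative entries and $\norm{h''}_1=\nu_s(h)$. Take $J_b$ and $X$ for $h'$. Applying the last display to $z=\Psi_bh$ and summing over $b$ gives
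\[
X\le X/2+\max_b\kappa_b\,\bigl(\sqrt m\,\norm{Ah}_2+2\nu_s(h)\bigr).
\]
Together with $\norm{h}_1\le R_0X+\nu_s(h)$ and $R_0\ge1$, this yields \eqref{eq:nb}.
\end{IEEEproof}

A first application gives the optimal number of rows, although with a large $R$.

\begin{lemma}\label{lem:two}
For $\rho,\varepsilon\in(0,1)$ there are $R$ and $s_0$ such that, whenever $\max\{s_0,\rho n\}\le s\le n$, some $(s,R)$-neighborly matrix has $n$ columns and $2s+3\lceil\varepsilon s\rceil$ rows.
\end{lemma}

\begin{IEEEproof}
Put $N=\lceil1/(\varepsilon\rho)\rceil$ and $g=\lceil\varepsilon s\rceil$. After padding, divide the coordinates into $g$ blocks of length $N$. For a block $z$, let $\mu_j(z)=\sum_iz_i(i/N)^j$.

Suppose that $z$ is nonnegative outside a set $S$ of size $r$ and that $\mu_0(z)=\dots=\mu_{2r}(z)=0$. Testing against $\prod_{i\in S}(x-i/N)^2$, as for cyclic polytopes \cite{dt}, shows that $z$ vanishes outside $S$. Polynomial interpolation then gives $z=0$. By compactness, $\norm{z}_1\le C_N\sum_{j\le2r}|\mu_j(z)|$ whenever $z$ has $r$ negative entries, with $C_N$ depending only on $N$.

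Let $\Psi$ list $\theta^{j+1}\mu_j(z)$ for all blocks and all $0\le j\le2N$, where $0<\theta\le1/2$. This is a contraction. In a block with $r$ negative entries, take the indices $j\le2r$ as the head. The total head size is at most $a=2s+g$. Moreover $\norm{h}_1\le C_N\theta^{-2N-1}X$, and the tail has norm at most $2\theta C_NX$.

Apply Lemma \ref{lem:comp} with $q=1$, $\Lambda=2N$ and the family of all sets of at most $a$ rows, so that $H_1=2N+1$ is admissible. We have $\Lambda\le g$ for large $s$. The number $\kappa_1$ is bounded in terms of $\rho$ and $\varepsilon$ alone, so a sufficiently small $\theta$ gives \eqref{eq:head}.
\end{IEEEproof}

For \eqref{eq:law} we need $\log R$ to be nearly linear in $\log(n/s)$. We reach this in two steps. The first builds a better conditioned substitute for the moments $\mu_j$. As with moments, the length of its head adapts to the number of negative entries.

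\begin{lemma}\label{lem:small}
Fix a sufficiently large absolute constant $C_0$. Let $B\ge1$ be an integer, $\Delta=2^B$ and $M=90B\Delta$. For $0\le b\le B$, put $D=2^b$ and $\theta_b=2^{-C_0B^2D}$. There are a contraction $\Gamma_b\in\R^{M\times2^D}$, an integer $K_b\le90B$ and a number $F_b=O(B^5D)$ with the following property. Let $1\le r\le\Delta$, let $z$ have at most $r$ negative entries, and let $J$ consist of the first $3+K_b(r-1)$ rows. Then
\begin{equation}\label{eq:small}
\norm{z}_1\le2^{F_b}\norm{(\Gamma_bz)_J}_1,\qquad\norm{(\Gamma_bz)_{J^c}}_1\le\theta_b\norm{(\Gamma_bz)_J}_1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $b=0$, pad the $2\times2$ identity with zero rows and take $K_0=F_0=0$. For $b\ge1$, write $\Gamma,K,F,\theta$ for the objects with index $b-1$. Note that $\theta_b=\theta^2$. Define
\[
K'=\lceil(1+1/B)(K+9)\rceil,\qquad K_b=\lceil(1+1/B)K'\rceil .
\]
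Then $K_b\le(1+1/B)^2(K+11)$, and iteration gives $K_b\le11e^2B\le90B$.

\emph{Step 1: Splitting.} Regard $z$ as a square array with $2^{D/2}$ rows $z^v$, and let $\bar z$ be the vector of row sums. Put $\omega=\theta2^{-F}$ and
\[
Yz=\bigl(\Gamma\bar z,\ (\omega\Gamma z^v)_v\bigr)\in\R^N,\qquad N=(2^{D/2}+1)M.
\]
Clearly $\norm{Yz}_1\le2\norm{z}_1$.

Suppose $r\ge2$. Choose a nonempty set $S$ of at most $r$ positions containing the negative entries of $z$. Let $V$ be the set of rows meeting $S$, and let $r_v$ be the number of elements of $S$ in row $v$. The vector $\bar z$ has at most $|V|$ negative entries. Let $E$ be the union of the head of $\Gamma\bar z$ for the parameter $|V|$ and the heads of $\Gamma z^v$ for the parameters $r_v$, $v\in V$. Since $(|V|-1)+\sum_{v\in V}(r_v-1)=|S|-1$,
\[
|E|=3(|V|+1)+K(|S|-1)\le a_r:=(K+9)(r-1).
\]
Rows outside $V$ are nonnegative, so $\sum_{v\notin V}\norm{z^v}_1\le\norm{\bar z}_1$. The induction hypothesis now gives
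\begin{equation}\label{eq:Y}
\norm{(Yz)_{E^c}}_1\le2\theta\norm{(Yz)_E}_1,\qquad\norm{z}_1\le2^{2F}\theta^{-1}\norm{(Yz)_E}_1 .
\end{equation}

\emph{Step 2: Mixing.} Put $p_r=K'(r-1)\le M-3$, and draw a standard Gaussian matrix of size $(M-3)\times N$. Consider its first $p_r$ rows and any $a_r$ columns. Since $p_r-a_r\ge a_r/B$, Proposition \ref{prop}(b) shows that this submatrix has $\sigma_{\min}\le N^{-3B}/(e\sqrt M)$ with probability at most $N^{-3a_r}$. By a union bound, there is a realization for which this occurs for no $2\le r\le\Delta$ and no set of columns, and whose entries have magnitude at most $N$.

Dividing by $MN$ gives a contraction $G$. For every $a_r$-sparse vector $w$, the first $p_r$ entries of $Gw$ have $\ell_1$ norm at least $N^{-3B-4}\norm{w}_1$. As $\log N=O(BD)$, we have $N^{-3B-4}\ge4\theta$ if $C_0$ is large. Hence \eqref{eq:Y} yields
\begin{equation}\label{eq:GY}
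\norm{(GYz)_{\le p_r}}_1\ge2\theta\norm{(Yz)_E}_1,\qquad\norm{GYz}_1\le2\norm{(Yz)_E}_1 .
\end{equation}

\emph{Step 3: Weighting.} Let $Z$ multiply the $j$th entry of a vector by $j^{-\beta}$, where $\beta=2C_0B^3D$. We have $K_b(r-1)\ge(1+1/B)p_r$ and $(1+1/B)^{-\beta}\le\theta^4$. Thus \eqref{eq:GY} gives
\begin{equation}\label{eq:Z}
\norm{(ZGYz)_{>K_b(r-1)}}_1\le\theta^3\norm{(ZGYz)_{\le p_r}}_1 .
\end{equation}
Let $Pz=\frac16\bigl(\sum_iz_it_i^j\bigr)_{j=0,1,2}$, where $t_i=i2^{-D}$ for $1\le i\le2^D$. Define
\[
\Gamma_bz=(Pz,\ \omega'ZGYz),\qquad\omega'=\theta_b2^{-2D-6},\qquad2^{F_b}=2^{2F}M^\beta/(\theta^2\omega').
\]
The matrix $\Gamma_b$ is a contraction. For $r\ge2$, \eqref{eq:small} follows from \eqref{eq:Y}--\eqref{eq:Z}.

For $r=1$, let $z$ be nonnegative outside $i_0$. Testing against $(x-t_{i_0})^2$ gives $\sum_{i\ne i_0}z_i\le12\cdot4^D\norm{Pz}_1$. Using also $|\sum_iz_i|\le6\norm{Pz}_1$, we obtain $\norm{z}_1\le30\cdot4^D\norm{Pz}_1$. The tail is at most $2\omega'\norm{z}_1\le\theta_b\norm{Pz}_1$, so \eqref{eq:small} holds here too.

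Finally $\log M=O(B)$, so $F_b=2F_{b-1}+O(B^4D)$. It follows that $F_b=O(B^5D)$.
\end{IEEEproof}

The second step removes the restriction $r\le\Delta$. The difficulty is that the negative entries may cluster anywhere and at any scale.

\begin{lemma}\label{lem:forest}
Let $\Delta=2^B$ with $B\ge1$, and let $s\ge\Delta$. There is an $(s,2^{O(B^6\Delta)})$-neighborly matrix with $s2^\Delta$ columns and $O(B^2s)$ rows.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Features.} Identify the coordinates with the leaves of $s$ complete binary trees of depth $\Delta$. For a node $v$, let $h(v)$ be the sum of $h$ over the leaves below $v$. A \emph{window} of scale $b$ is a pair $w=(v,I)$, where $I=[j,j+2^b]\subseteq[0,\Delta]$, the integer $j$ is a multiple of $2^b$, and $v$ has depth $j$. Its \emph{end nodes} are the descendants of $v$ at depth $j+2^b$, and $z_w$ lists the values of $h(\cdot)$ at these nodes.

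A window of positive scale has children one scale below. One child has the node $v$ and the left half of $I$. The others have the right half of $I$, one for each descendant of $v$ at the midpoint of $I$.

List the intervals as $I_1,I_2,\dots$ by increasing left endpoint, with longer intervals first in case of a tie. For a number $Q=O(B^5)$, $Q\ge1$, fixed below, put
\[
\pi_i=\prod_{j<i}2^{-2Q|I_j|},\qquad\omega_i=\pi_i2^{-Q|I_i|}.
\]
Let $\Psi_bh$ list the vectors $\omega_i\Gamma_bz_w$ over all windows $w=(v,I_i)$ of scale $b$. For a fixed interval, $\sum_w\norm{z_w}_1\le\norm{h}_1$. Since $\sum_i\omega_i\le1$, the stack of $\Psi_0,\dots,\Psi_B$ is a contraction.

\emph{Step 2: Heads.} Let $h$ have at most $s$ negative entries. Choose a set $S$ of at most $2s$ leaves that contains these entries and meets every tree. A node is \emph{occupied} if its subtree meets $S$, and a window $(v,I)$ is occupied if $v$ is. For an occupied window $w$, let $r_w$ count its occupied end nodes. Then $z_w$ has at most $r_w$ negative entries.

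Call an occupied window \emph{heavy} if $r_w>\Delta$, and \emph{light} otherwise. Call it \emph{active} if it has scale $B$ or a heavy parent. The count $r_w$ cannot increase from parent to child, and occupied windows of scale $0$ are light. Hence heavy windows are active, and every light window has a unique light active ancestor, possibly itself.

The set $J_b$ contains all $M$ rows of each heavy window of scale $b$. It also contains the head, for the parameter $r_w$, of each light active window of scale $b$. Thus an active window contributes at most $90Br_w$ rows.

Over all occupied windows of one scale, the sum of $r_w-1$ telescopes to $|S|-s\le s$. So each scale has at most $s/\Delta$ heavy windows, and their counts $r_w$ sum to at most $2s$. The counts of the occupied children of $w$ sum to at most $2r_w$, and the counts at scale $B$ sum to $|S|$. Consequently $|J_b|\le a:=360Bs$.

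We next count the possible sets $J_b$. Write $D=2^b$. For $b<B$, the heavy windows of scale $b+1$ can be chosen in at most $(e\Delta2^\Delta)^{s/\Delta}=2^{O(s)}$ ways. Their children have at most $(s/\Delta)2^{D+1}M\le a2^D$ rows in total, so there remain at most $(e2^D)^a$ choices of $J_b$. For $b=B$, the matrix $\Psi_b$ itself has at most $a2^D$ rows. We may therefore take $H_b=O(D)$ in Lemma \ref{lem:comp}.

Take also $g=a$ and $\Lambda=2\Delta$. These are admissible because $s\ge\Delta$ and $\Psi_b$ has at most $s2^\Delta M$ rows. Then $\kappa_b=2^{O(D+B)}$, with a constant independent of $C_0$. Choose first $C_0$ and then $Q$ so that, for every $b$,
\begin{equation}\label{eq:choice}
\kappa_b\theta_b\le\tfrac14,\qquad2^{QD}\ge\max\{\kappa_b,\ 8\cdot2^{F_b}\}.
\end{equation}

\emph{Step 3: Inactive windows.} Let $N_j$ be the sum of $\norm{z_w}_1$ over the light active windows with interval $I_j$. We claim that
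\begin{equation}\label{eq:charge}
\sum_{w=(v,I_i)\text{ not active}}\norm{z_w}_1\le\sum_{j<i}N_j,\qquad\norm{h}_1\le\sum_jN_j .
\end{equation}
Fix $I_i$, and consider a window $w=(v,I_i)$ that is not active.

If $v$ is occupied, $w$ has a proper light active ancestor $w'$, whose interval precedes $I_i$. By the triangle inequality, $\norm{z_w}_1$ is at most the norm of the entries of $z_{w'}$ below $v$.

If $v$ is unoccupied, let $v'$ be its highest unoccupied ancestor, possibly $v$ itself. This node is not a root. The scale-$0$ window at the parent of $v'$ has a light active ancestor $w'$, whose interval starts strictly before $I_i$. Since $h\ge0$ below $v'$, the windows with interval $I_i$ in the subtree of $v'$ have total norm $h(v')$. So do the entries of $z_{w'}$ in that subtree.

The nodes $v$ of the first case and the distinct nodes $v'$ of the second have disjoint subtrees. Hence no entry is used twice, which proves the first inequality.

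For the second inequality, treat unoccupied leaves as in the second case. An occupied leaf is itself an end node of a light active window, namely the light active ancestor of the scale-$0$ window at its parent. Again no entry is used twice.

\emph{Step 4: Verification of \eqref{eq:head}.} Write $b_i$ for the scale of $I_i$. By \eqref{eq:small}, $\sum_j\omega_j2^{-F_{b_j}}N_j\le X$. By \eqref{eq:choice},
\[
\sum_{i>j}\kappa_{b_i}\omega_i\le\sum_{i>j}\pi_i\le2\pi_{j+1}=2\omega_j2^{-Q|I_j|}\le\tfrac14\omega_j2^{-F_{b_j}} .
\]
By \eqref{eq:charge}, the inactive windows therefore contribute at most $X/4$ to the weighted tail in \eqref{eq:head}. The light active windows contribute at most $X/4$, because $\kappa_b\theta_b\le1/4$. The heavy windows contribute nothing.

The intervals have total length $(B+1)\Delta$, so $\omega_j\ge2^{-2Q(B+1)\Delta}$. The second part of \eqref{eq:charge} thus gives $R_0=2^{O(B^6\Delta)}$. Lemma \ref{lem:comp} now produces the required matrix, with $3a(B+1)$ rows.
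\end{IEEEproof}

An expander allows us to trade rows for conditioning.

\begin{lemma}\label{lem:trade}
With the notation \eqref{eq:par}, there is an $(s,23\cdot2^{\tau/4})$-neighborly matrix with $n$ columns and $O\bigl(s(L/\tau)\log^8(2\tau)\bigr)$ rows.
\end{lemma}

\begin{IEEEproof}
Let $\Delta\ge32$ be an integer and $d=\lceil8+16(L+2)/\Delta\rceil$. Give each of $n$ left vertices one independent uniform neighbor in each of $d$ disjoint groups of size $s2^\Delta$. Expose the $jd$ edges of a set of $j\le2s$ left vertices in turn. Each repeats an earlier neighbor with probability at most $j/(s2^\Delta)$. The probability that some such set has at least $jd/8$ repeats is therefore at most
\[
\Bigl[\frac{en}{j}\,2^d\Bigl(\frac{j}{s2^\Delta}\Bigr)^{d/8}\Bigr]^j\le\bigl[2^{L}2^{-d\Delta/16}\bigr]^j\le4^{-j}.
\]
Hence some graph satisfies the hypothesis of Proposition \ref{prop}(c). Its matrix $W$ is nonnegative, and its columns sum to $1$.

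If $h\ge0$ outside a set $S$ with $|S|\le s$, then $\norm{h_{S^c}}_1\le\norm{h_S}_1+\norm{Wh}_1$. With Proposition \ref{prop}(c), this gives $\norm{h}_1\le11\norm{Wh}_1$. For arbitrary $h$ we obtain
\begin{equation}\label{eq:W}
\norm{h}_1\le11\norm{Wh}_1+12\nu_s(h),\qquad\nu_{sd}(Wh)\le\nu_s(h).
\end{equation}

Let $\Delta$ be the largest power of two with $\Delta\log^6\Delta\le c\tau$, where $c$ is small. If this $\Delta$ is less than $32$, then $\tau=O(1)$. In that case use $W$ itself, built with $\Delta=32$. It has $O(sL)$ rows and is $(s,12)$-neighborly.

Otherwise $c'\tau/\log^6(2\tau)\le\Delta\le\tau\le s$ for an absolute $c'>0$, and $d=O(L/\Delta)$. Lemma \ref{lem:forest}, with $sd$ in place of $s$, gives an $(sd,2^{\tau/4})$-neighborly matrix $A'$ with $O(sd\log^2\Delta)$ rows. By \eqref{eq:W}, the product $A'W$ has the stated properties.
\end{IEEEproof}

We turn to the lower bounds. Part (b) below adapts the packing argument of \cite{ln,fpru,dipw}. Part (c) reduces a poorly informed sensor to the case without any prior.

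\begin{lemma}\label{lem:low}
Let $2\le s\le n$ and $0\le k\le s$, and let $A\in\R^{m\times n}$ serve at least one prior.
\begin{enumerate}
\item[(a)] We have $m\ge\min\{n-1,2s\}\ge s/2$.
\item[(b)] If $k\ge1$, then $m\ge csL/\ell$.
\item[(c)] If $A$ serves at least $2^u$ priors, then $m\ge csU$. This includes the case $k=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (a) and (b) we may assume that $A$ serves $\mathbf1$. Let $A'$ be $A$ with the row $\mathbf1^T$ appended.

(a) Otherwise $\ker A'$ contains some $h\ne0$ with at most $2s+1$ nonzero entries. Replacing $h$ by $-h$ if necessary, $h_-$ is $s$-sparse. Then $h_-\in\Sigma_{\mathbf1}(s,k)$ has the same measurements and the same objective as $h_+$. This contradicts uniqueness.

(b) By (a), we may assume $L\ge4$. Put $t=\lfloor s/2\rfloor$ and $k'=\min\{k,\lceil t/2\rceil\}$. Give the range of $A'$ the norm $\norm{z}_*=\min\{\norm{w}_1:A'w=z\}$.

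Take distinct sets $T,T'$ from Proposition \ref{prop}(d), and choose $K\subseteq T\setminus T'$ of size $k'$. Suppose that $h=\mathbf1_T-\mathbf1_{T'}-w$ lies in $\ker A'$, and let
\[
S=\{i\in T':h_i<0\}\cup\{i\in K:h_i>0\}.
\]
The signal $-h_S$ belongs to $\Sigma_{\mathbf1}(s,k)$. It has the same measurements and the same correlation with $\mathbf 1$ as $h_{S^c}$. Therefore $\norm{h_S}_1\le\norm{h}_1/2=\norm{h_-}_1$, and so
\[
k'-\norm{w}_1\le\norm{(h_K)_+}_1\le\norm{(h_{(T')^c})_-}_1\le\norm{w}_1 .
\]
The points $A'\mathbf1_T$ are thus $k'/2$-separated in a ball of radius $t$, in a space of dimension at most $m+1$. Comparing volumes gives
\[
(n/4t)^{t/2}\le(1+4t/k')^{m+1}\le2^{4\ell(m+1)} .
\]
Hence $4\ell(m+1)\ge s(L-2)/6$, which proves (b).

(c) By (a), we may assume $u\ge2sL$. Let $J$ be a largest set shattered by the served priors, and let $n'=|J|$. Proposition \ref{prop}(e) gives $n'\log(en/n')\ge u$. The left side increases with $n'$ and is less than $2sL$ at $n'=s$. It follows that $n'\ge s$, and then that $n'\ge u/(2L)$.

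Let $h\ne0$ in $\ker A$ be supported on $J$, and let $S\subseteq J$ with $|S|\le s$. Some served prior $\phi$ has $\phi_ih_i\le0$ on $S$ and $\phi_ih_i\ge0$ on $J\setminus S$. The vectors $-h_S$ and $h_{S^c}$ both agree in sign with $\phi$, and they have equal measurements. Unique recovery of $-h_S$ gives
\[
(1-\lambda)\norm{h_S}_1<(1-\lambda)\norm{h_{S^c}}_1,
\]
so $\norm{h_S}_1<\norm{h_{S^c}}_1$. This is the null space property for the columns in $J$. With these columns and $\lambda=0$, every $s$-sparse signal is therefore recovered. Part (b), in dimension $n'$ and with $k=s$, yields $m\ge cs\log(2n'/s)\ge csU$.
\end{IEEEproof}

\begin{remark}
On the cube $\norm{x}_\infty\le1$ we have $\norm{x-\phi}_1=n-\ip{\phi}{x}$. All the signals compared in the proof can be scaled into this cube. Lemma \ref{lem:low} therefore also holds for the $\ell_1$-$\ell_1$ method of \cite{mota} with $\lambda\in[0,1]$.
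\end{remark}

Theorem \ref{thm:rec} and the lemmas together give the two main results.

\begin{theorem}\label{thm:law}
For all integers $2\le s\le n$, $1\le k\le s$ and $0\le u\le n$,
\[
c\,s\Bigl(\frac L\tau+U\Bigr)\le m^*(n,s,k,u)\le C\,s\Bigl(\frac L\tau\log^8(2\tau)+U\Bigr).
\]
For $u=0$, the upper bound is attained by normalized matrices that satisfy \eqref{eq:err} with $R=O((s/k)^{1/4})$, for every $\lambda\in[0,1]$.
\end{theorem}

\begin{IEEEproof}
Some matrix on an admissible list serves at least $2^u$ priors. Since $L/\tau=\max\{1,L/\ell\}$, the lower bound follows from Lemma \ref{lem:low}.

For $u=0$, insert Lemma \ref{lem:trade} in Theorem \ref{thm:rec}. The number of additional rows is $O(s2^{-\ell/2}(L+\ell))=O(sL/\tau)$.

For $u>0$, reveal the first $n-u$ signs to the sensor, take $\lambda=1/2$, and use a block diagonal matrix. The program then separates into two blocks. On the first $n-u$ coordinates, use the corresponding columns of the matrix just constructed, with the unknown signs set to $+1$.

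On the last $u$ coordinates, use Proposition \ref{prop}(a) with $t=25s$, or the identity if $u<25s$. A nonzero kernel vector $h$ of this block has $\norm{h_S}_1\le\norm{h}_1/5$ for $|S|\le s$. Adding it to a signal supported on $S$ increases the objective by at least $\frac12\norm{h_{S^c}}_1-\frac32\norm{h_S}_1>0$, whatever the prior. This block has $O(s\log(2+u/s))$ rows, and
\[
\log(2+u/s)\le U+\log(3L)\le U+C(L/\tau)\log(2\tau).
\]
This proves the upper bound.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
For all $\rho,\varepsilon\in(0,1)$ there is $p>0$ such that, whenever $\rho n\le s<n/2$ and $1\le k\le ps$,
\[
2s\le m^*(n,s,k,0)\le(2+\varepsilon)s .
\]
The upper bound comes with the guarantee \eqref{eq:err}, where $R$ depends only on $\rho$ and $\varepsilon$.
\end{theorem}

\begin{IEEEproof}
The lower bound is Lemma \ref{lem:low}(a). For the upper bound, insert Lemma \ref{lem:two}, with $\varepsilon/7$ in place of $\varepsilon$, in Theorem \ref{thm:rec}. Since $s\ge1/p$, a small $p$ ensures that $s\ge s_0$ and $3\lceil\varepsilon s/7\rceil\le\varepsilon s/2$. It also ensures that $CR^2k\log(2n/k)\le\varepsilon s/2$, because $n\le s/\rho$.
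\end{IEEEproof}

\subsection{Geometrical Interpretation}
In \cite{zcl}, the prior acts by translating the subdifferential of the $\ell_1$ norm by $-\lambda\phi$. A signal solves the noiseless program when the translated set meets the row space of $A$. Adding the row $\phi^T$ absorbs the translation. For a sensor that knows $\phi$, the correlation term can therefore be exchanged for a single measurement. The large saving in Theorem \ref{thm:law} comes from adapting the other rows to the prior.

Take $\phi=\mathbf1$, let $\mathbf1^T$ be a row of $A$, and consider the convex hull of the columns. Recovery requires the columns carrying positive entries and those carrying negative entries to lie on opposite parallel supporting hyperplanes. For $k=0$ only one hyperplane matters. The polytope need only be neighborly, and its faces may be arbitrarily close together.

Wrong signs force the faces apart. In the proof of Lemma \ref{lem:low}(b), the centers of the chosen faces are at relative distance at least of order $k/s$. Each dimension can then distinguish only about $\log(2s/k)$ bits of the support, which is the denominator in \eqref{eq:law}.

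\section{Examples}
We ran no numerical experiments. The matrices are obtained by probabilistic existence arguments, and the constants are large. We instead evaluate the results for six kinds of prior information.
\begin{enumerate}
\item[(a)] \emph{No information.} For $k=s$, \eqref{eq:law} gives the classical order $sL$.
\item[(b)] \emph{A fixed error rate.} Let $u=0$, $k=ps$ and $n/s\ge1/p$. Then $m^*$ has order $sL/\log(2/p)$, up to a factor $O((\log\log(4/p))^8)$ that is independent of $n$ and $s$.
\item[(c)] \emph{A small error rate.} For $u=0$ and fixed $s/n<1/2$, Theorem \ref{thm:two} shows that the rate of cyclic polytopes is approached stably while a constant fraction of the signs is wrong.
\item[(d)] \emph{Polynomially many errors.} For $u=0$, $n=s^2$ and $k=\lfloor s^{0.99}\rfloor$, order $s(\log\log s)^8$ measurements suffice. Without the prior, order $s\log s$ is necessary.
\item[(e)] \emph{One error.} For $n=2^s$, exact signs permit $2s+1$ measurements. A single wrong sign raises the requirement to at least $cs^2/\log s$.
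\item[(f)] \emph{A blind sensor.} By Lemma \ref{lem:low}(a) and (c) with $u=n/2$, a matrix with fewer than $csL$ rows serves less than a fraction $2^{-n/2}$ of the priors, even for $k=0$. By symmetry, a Gaussian or symmetric Bernoulli matrix of this size serves a given prior with probability at most $2^{-n/2}$. Taking $u=\lceil n/100\rceil$ shows that order $sL$ remains necessary when the sensor receives $0.99n$ bits about the prior.
\end{enumerate}

\section{Conclusion}
We have determined, up to a power of a double logarithm, the number of measurements that maximizing correlation needs for uniform recovery from an imperfect sign prior. Such a prior can remove the logarithmic factor of CS without revealing the support, but only if the sensing matrix is designed from nearly all of it. It remains open whether the factor $\log^8(2\tau)$ can be removed, and whether explicit matrices achieve the same savings.

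\end{document}
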